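# Loss-Sensitive GANs on Lipschitz Densities: The Sharp Rate of Consistency from Finitely Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the equilibria of the Loss-Sensitive GAN (LS-GAN) approach the data density when the game is played on $m$ examples. Qi proved that, with exact access to a Lipschitz data density, an equilibrium generator has $L^1$ error at most $2/\lambda$. We study the empirical game, with unsmoothed data and with both players ranging over full Lipschitz classes, for densities bounded below on the torus of dimension $d\ge4$. Uniform generalization bounds give an error of order $m^{-1/(2d)}$. We prove that for large $\lambda$ every equilibrium has error at most
$$\max\{m^{-1/(d+2)},\,m^{-3/(4d)}\}$$
up to logarithmic factors, and we prove a matching lower bound. Thus the LS-GAN is minimax optimal up to logarithms in dimensions 4, 5 and 6, and polynomially suboptimal in every higher dimension. The same conclusions hold for the Wasserstein GAN with all Lipschitz critics.

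## 1 Introduction

A Generative Adversarial Net (GAN) [2] fits a generator by letting it compete with a second player that tries to tell generated samples from real ones. In Qi's Loss-Sensitive GAN [1], the second player is a nonnegative Lipschitz loss function, trained to separate the two kinds of samples by a margin equal to their distance. The main theorem of [1] gives, for a Lipschitz data density, a Nash equilibrium with
$$\int|P_{data}-P_{G^*}|\le 2/\lambda,$$
where $\lambda$ is the weight of the margin term.

That theorem assumes that expectations under $P_{data}$ are known exactly. A separate theorem of [1] compares empirical and population objective values for parametric losses, but it does not bound the error of the learned density. This leaves a basic question: *how close to the data density is an equilibrium of the game played on $m$ examples, and is Lipschitz regularization alone enough to learn at the optimal rate?*

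### 1.1 Objective: Consistency from Finitely Many Examples

The usual argument bounds the change in the objective uniformly over all Lipschitz losses. This change has order $m^{-1/d}$, and it leads to a density error of order $m^{-1/(2d)}$.

We show that this argument loses a power of $m$. With high probability, every equilibrium of the empirical game satisfies
$$\int|P_{data}-P_{G^*}|\le\frac2{1+\lambda}+(\log m)^C\Big(m^{-\frac1{d+2}}+m^{-\frac3{4d}}+m^{-\frac1{2d}}\lambda^{-\frac14}\Big).$$
Most of the generalization gap comes from small cones that the loss places at the examples, and this part is almost the same for all competitive generators. We construct a reference loss that captures it and then cancel it.

### 1.2 Extensions: Sharpness and the Wasserstein GAN

The term $m^{-1/(d+2)}$ is the minimax rate for Lipschitz densities. The term $m^{-3/(4d)}$ is larger when $d\ge7$, and we prove that for large $\lambda$ no choice of equilibrium avoids it. The Wasserstein GAN (WGAN) [3] is a special case of the game, so we obtain its exact exponent as well.

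### 1.3 Paper Structure

Section 2 discusses earlier work and Section 3 defines the game. Section 4 states the consistency theorem, and Section 5 states the lower bound and the consequence for the WGAN. Section 6 describes the optimal losses, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

Consistency of adversarial objectives at the population level is studied in [1, 4, 5]. For finite samples, minimax rates are known when the data are smoothed or the discriminator class is tuned to the sample size. Liang [6] and Singh et al. [7] obtain such rates under adversarial losses. Stéphanovitch, Aamari and Levrard [8] obtain them for WGANs with specially built networks. Puchkin et al. [9] obtain them for the classic GAN and smooth densities bounded below. These results do not cover the full Lipschitz class of discriminators applied to raw data.

With that class, the WGAN is the minimum Kantorovich estimator of [10]. It is analyzed for parametric models in [11], and Wasserstein projection under shape constraints is analyzed in [12]. The closest guarantee we know in our setting is the Wasserstein error bound $m^{-1/d}$, which follows from [13] and the triangle inequality (see also [14]). On Lipschitz densities it gives $L^1$ error $m^{-1/(2d)}$. Birgé and Massart [15] showed that minimum contrast estimators over large classes can be suboptimal. Kur, Putterman and Rakhlin [16] traced this to bias in the case of least squares. Our lower bound is an effect of the same kind.

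Several of our tools are borrowed. The cell structure of semi-discrete transport with distance cost is described in [17]. The view of the semi-discrete dual as a discrete elliptic problem appears in [18], and PDE methods for random matching are developed in [19, 20]. Our reference loss is one implicit time step of the sandpile equation of [21, 22]. We use its monotonicity and conservation of mass as in Crandall and Tartar [23]. Adding a mass term and comparing its dyadic values is a device from stochastic homogenization [24]. Lemma 5 uses the De Giorgi–Stampacchia truncation method, and Lemma 7 is a Caccioppoli-type estimate.

## 3 Loss-Sensitive GAN on a Finite Sample

The sample space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, and the margin $\Delta(x,z)$ is its geodesic distance. We write $p$ for $P_{data}$ and $q$ for $P_G$. We identify densities with measures and put $\langle f,\nu\rangle=\int f\,d\nu$. Let $P_m$ be the empirical measure of $m$ independent examples from $p$.

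Fix $\kappa,K>0$. The loss $L$ ranges over all nonnegative $\kappa$-Lipschitz functions. The generator ranges over the class $\mathcal G$ of all $K$-Lipschitz probability densities. For $\lambda\in[1,\infty]$ the objectives are
$$S_m(L,q)=\frac1\lambda\langle L,P_m\rangle+\iint\big(\Delta(x,z)+L(x)-L(z)\big)_+\,dP_m(x)\,q(z)\,dz,\qquad T(L,q)=\langle L,q\rangle .$$
These are the objectives of Theorem 1 in [1] with $P_m$ in place of $p$. We have divided the first by $\lambda$ to allow $\lambda=\infty$. An *equilibrium* $(L^*,q^*)$ is one in which $L^*$ minimizes $S_m(\cdot,q^*)$ and $q^*$ minimizes $T(L^*,\cdot)$.

## 4 Theoretical Analysis: Distributional Consistency

**Assumption 1.** We have $d\ge4$, $0<a<1$ and $0<K_0<K$. The data density belongs to the class $\mathcal P$ of $K_0$-Lipschitz probability densities $p\ge a$ on $\mathbb T$.

This assumption is in force throughout. All densities in $\mathcal G$ are bounded by $M=1+K\sqrt d$. Put
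$$h=m^{-1/d},\qquad \Lambda=\log m,\qquad \delta=\max\{m^{-1/(d+2)},m^{-3/(4d)}\}.$$
Then
$$h^{3/4}\le\delta\le h^{2/3},\qquad (h/\delta)^{d/2}\le\delta. \tag{1}$$

Constants $C$ depend only on $d,a,K_0,K,\kappa$, and $m$ is sufficiently large. We write $X\lesssim Y$ for $X\le\Lambda^CY$, and $X=\tilde O(Y)$ for $|X|\lesssim Y$. *With high probability* (w.h.p.) means with probability at least $1-e^{-\Lambda^2/C}$. An intersection of polynomially many such events holds w.h.p. The Wasserstein distance is denoted by $W_1$.

The first lemma contains all that we use about equilibria.

**Lemma 1.** *An equilibrium exists for every sample and every $\lambda$. Every equilibrium satisfies, for all $q'\in\mathcal G$ and all nonnegative $1$-Lipschitz $w$,*
$$\langle w,\,q^*-(1+1/\lambda)P_m\rangle\le W_1(q',P_m)+C\|w\|_\infty^{d+1}. \tag{2}$$
*The last term can be omitted if $\kappa w$ is $1$-Lipschitz.*

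We will apply (2) to a perturbation of a reference loss. For a finite signed measure $\nu$ and $\mu>0$, let $U_\mu(\nu)$ be the maximizer of
$$J_\nu(u)=\langle u,\nu\rangle-\frac\mu2\int u^2$$
over $1$-Lipschitz functions. It exists by the Arzelà–Ascoli theorem and is unique by strict concavity. Our main lemma shows that the reference loss is uniformly small, and that its local averages are smaller still.

**Lemma 2.** *Let $\mu=h/\delta^2$ and $u=U_\mu(p-P_m)$. Then w.h.p., for all Lipschitz $g$,*
$$\|u\|_\infty\lesssim h,\qquad |\langle u,g\rangle|\lesssim\frac{\delta^3}h\big(\|g\|_1+\delta\|\nabla g\|_1\big). \tag{3}$$

The two lemmas are proved in Appendices A and C. They lead to the main theorem, which is proved in Appendix D.

**Theorem 1.** *Under Assumption 1, the following holds w.h.p. simultaneously for all $\lambda\in[1,\infty]$.*

*(i) An equilibrium with Lipschitz loss and Lipschitz generator density exists.*

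*(ii) Every equilibrium satisfies*
$$\int|p-q^*|\le\frac2{1+\lambda}+(\log m)^C\Big(\delta+m^{-1/(2d)}\lambda^{-1/4}\Big).$$
*In particular, $\int|p-q^*|\lesssim\delta$ whenever $\lambda\ge m^{1/d}$.*

**Remark 1.** For fixed $\lambda$, the bound tends to $2/(1+\lambda)<2/\lambda$ as $m\to\infty$. For $\lambda\le1$ the bound $2/\lambda$ is trivial, so nothing is lost by taking $\lambda\ge1$. The theorem includes $\kappa>1$, where the hinge can be active and the game is not zero-sum.

**Remark 2.** The test loss used in [1] is a small constant multiple of $g_+$, where $g=\frac\lambda{1+\lambda}q^*-p$. Inserting it in (2) with $q'=p$ gives $\int g_+^2\le CW_1(p,P_m)$. Since $W_1(p,P_m)$ has order $m^{-1/d}$, this yields the benchmark $m^{-1/(2d)}$. The exponent of $\delta$ is strictly better for every $d\ge4$.

## 5 Learning and Generalizability

### 5.1 A Matching Lower Bound

The exponent $3/(4d)$ has an informal explanation. A generator can gain about $h^2$ by spending its Lipschitz budget on fitting the sample at scale $h$. Ignoring features of $p$ with width and height $r$ costs only about $r^4/h$. Features smaller than $h^{3/4}$ should therefore be lost. The next theorem, proved in Appendix E, confirms this for any fixed $0<K_0<K$.

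**Theorem 2.** *Let $d\ge6$. For every large $m$ there is $p\in\mathcal P$ such that, with probability at least $1/3$, every equilibrium for every $\lambda\in[m^{2/d},\infty]$ satisfies*
$$\int|p-q^*|\ge(\log m)^{-C}m^{-3/(4d)} .$$

Every estimator has worst-case expected $L^1$ error at least $m^{-1/(d+2)}/C$ on $\mathcal P$. This classical bound follows from Assouad's lemma [25], applied to the uniform density perturbed by disjoint mean-zero bumps with width and height of order $m^{-1/(d+2)}$. Combining it with Theorems 1 and 2 gives the exact exponent.

**Corollary 1.** *Let $d\ge4$ and $\lambda\ge m^{2/d}$. For every measurable choice of an equilibrium,*
$$(\log m)^{-C}\,\delta\le\sup_{p\in\mathcal P}\mathbb E\int|p-q^*|\le(\log m)^C\,\delta .$$
*This is the minimax rate up to logarithms if and only if $d\le6$.*

### 5.2 Comparison with Wasserstein GAN

If $\kappa\le1$, the argument of the hinge is nonnegative. If also $\lambda=\infty$, the equilibria are the saddle points of $\langle L,q-P_m\rangle$. Since a saddle point exists, their generators are exactly the minimizers of $W_1(q,P_m)$ over $\mathcal G$.

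**Corollary 2.** *Theorems 1 and 2 and Corollary 1 hold, with $\lambda=\infty$, for the minimizers of $W_1(q,P_m)$ over $q\in\mathcal G$.*

## 6 Non-Parametric Analysis

Qi [1] showed that optimal empirical losses lie between cone-shaped envelopes. We need quantitative information about such functions. The lemmas of this section are deterministic and are proved in Appendix B.

Let $\Pi\subset\mathbb T$ be a finite set, identified with its counting measure. Call $(u,q)$ a *pair for $\Pi$* if $a/4\le q\le4M$, $\int q=|\Pi|/m$, and $u$ maximizes $\langle\cdot,q-\Pi/m\rangle$ among $1$-Lipschitz functions.

We lift functions and $\Pi$ periodically to $\mathbb R^d$. Sums over $\Pi$ and unmarked integrals run over one period. By Kantorovich duality,
$$u(z)=\min_{x\in\Pi}\{u(x)+|z-x|\}.$$
The minimizer $\tau z$ is unique for almost every $z$, because the level sets of $|z-x|-|z-y|$ are null when $x\ne y$. The map $\tau$ pushes $q$ forward to $\Pi/m$. Hence each cell
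$$C_x=\{z:u(z)=u(x)+|z-x|\}$$
has volume comparable to $1/m$. By the triangle inequality it is star-shaped, say $C_x=\{x+re:|e|=1,\ 0\le r\le\varrho_x(e)\}$. Hölder's inequality gives
$$\int_{|e|=1}\varrho_x(e)^{d-1}de\le C|C_x|^{(d-1)/d}\le\frac C{mh}. \tag{4}$$
If $(u',q')$ is another pair for $\Pi$, with map $\tau'$, then $v=u-u'$ satisfies
$$v(\tau z)\le v(z)\le v(\tau'z). \tag{5}$$

**Lemma 3.** *Let $u=U_\mu(\nu)$ and $u'=U_\mu(\nu')$.*

*(a) We have $\mu\int u=\nu(\mathbb T)$, and $U_\mu(\nu+c)=u+c/\mu$ for constant densities $c$. The map $U_\mu$ commutes with translations.*

*(b) If $\nu\le\nu'$ on a Borel set and $u\le u'$ outside that set, then $u\le u'$ everywhere.*

*(c) If $\nu=f-\Pi/m$ and $a/4\le f-\mu u\le4M$, then $(u,f-\mu u)$ is a pair for $\Pi$.*

The next two lemmas express strong concavity of the dual transport problem.

**Lemma 4.** *Let $(u,q)$ be a pair for $\Pi$ and $B\ge h^2$. If $u+V$ is $1$-Lipschitz and $V$ vanishes outside $nm$ cells, then*
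$$B\|\nabla V\|_1+\langle V,q-\Pi/m\rangle\le C\Lambda nB^2/h. \tag{6}$$
*Consequently, if $\Pi/m=P_m$ and $q'\in\mathcal G$ satisfies $|\langle g,q'-q\rangle|\le B\|\nabla g\|_1$ for all Lipschitz $g$, then*
$$W_1(q',P_m)\le\langle u,q'-P_m\rangle+C\Lambda B^2/h. \tag{7}$$

**Lemma 5.** *Let $(u,q)$ and $(u',q')$ be pairs for $\Pi$. Suppose that $q-q'+\mu(u-u')=\operatorname{div}F+f$ weakly, where $\|F\|_\infty\le B$ and $B\ge h^2$. Then*
$$\|u-u'\|_\infty\le\|f\|_\infty/\mu+C\Lambda^2B/\sqrt{\mu h}.$$

Call a pair *regular* if $\|u\|_\infty\lesssim h$ and every ball of radius $h$ contains at most $\Lambda^2$ points of $\Pi$. For a regular pair, $|z-\tau z|\le2\|u\|_\infty\lesssim h$. The counting condition holds w.h.p. for the sample and for Poisson processes of intensity $O(m)$, by Chernoff's bound. In the next two lemmas, the logarithmic exponents depend on the exponent in the definition of regularity.

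**Lemma 6.** *Let $(u,q)$ be a regular pair and $0\le t\le1/2$. Let $N_x(t)$ be the set of $z\in C_x$ for which some $y\in\Pi\setminus\{x\}$ satisfies*
$$u(y)+|z-y|-u(z)\le t|x-y|.$$
*Every such $y$ has $|x-y|\lesssim h$, and $|N_x(t)|\lesssim t/m$.*

**Lemma 7.** *Let $\mu=h/\delta^2$. There is a radius $\ell$ with $\delta\le\ell\lesssim\delta$ and the following property. If two regular pairs for $\Pi$ satisfy $q+\mu u=q'+\mu u'$ on the ball $\mathbb B(z_0,\ell)$, then $|u(z_0)-u'(z_0)|\le h^2$.*

## 7 Conclusions

We have strengthened the consistency theorem for the LS-GAN to a finite-sample theorem about all equilibria. For large $\lambda$, the worst-case error has exponent exactly $\min\{1/(d+2),3/(4d)\}$. Among dimensions $d\ge4$, Lipschitz regularization alone therefore gives the minimax exponent precisely when $d\le6$.

The proof uses the torus with its Euclidean margin, a positive lower bound on $p$, and $K_0<K$. The population theorem of [1] does not need these restrictions. We have not treated $d\le3$, and we do not know whether the term $m^{-1/(2d)}\lambda^{-1/4}$ is necessary for intermediate $\lambda$.

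## References

[1] G.-J. Qi. Loss-sensitive generative adversarial networks on Lipschitz densities. *Int. J. Comput. Vis.* 128, 2020. arXiv:1701.06264.

[2] I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

[3] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

[4] S. Liu, O. Bousquet, K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. *NeurIPS*, 2017.

[5] Z. Zhou et al. Lipschitz generative adversarial nets. *ICML*, 2019.

[6] T. Liang. How well generative adversarial networks learn distributions. *JMLR* 22, 2021.

[7] S. Singh et al. Nonparametric density estimation under adversarial losses. *NeurIPS*, 2018.

[8] A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.* 52, 2024.

[9] N. Puchkin, S. Samsonov, D. Belomestny, E. Moulines, A. Naumov. Rates of convergence for density estimation with generative adversarial networks. *JMLR* 25, 2024.

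[10] F. Bassetti, A. Bodini, E. Regazzini. On minimum Kantorovich distance estimators. *Statist. Probab. Lett.* 76, 2006.

[11] E. Bernton, P. Jacob, M. Gerber, C. Robert. On parameter estimation with the Wasserstein distance. *Inf. Inference* 8, 2019.

[12] T. Matsuda, T.-K. L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.

[13] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.

[14] N. Schreuder, V.-E. Brunel, A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.

[15] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[16] G. Kur, E. Putterman, A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.

[17] V. Hartmann, D. Schuhmacher. Semi-discrete optimal transport: the case $p=1$. arXiv:1706.07650.

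[18] J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21, 2019.

[19] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.

[20] M. Goldman, L. Koch, D. Trevisan. Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660.

[21] L. Prigozhin. Variational model of sandpile growth. *European J. Appl. Math.* 7, 1996.

[22] G. Aronsson, L. C. Evans, Y. Wu. Fast/slow diffusion and growing sandpiles. *J. Differential Equations* 131, 1996.

[23] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78, 1980.

[24] A. Gloria, F. Otto. An optimal error estimate in stochastic homogenization of discrete elliptic equations. *Ann. Appl. Probab.* 22, 2012.

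[25] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.

[27] H.-O. Georgii, T. Küneth. Stochastic comparison of point random fields. *J. Appl. Probab.* 34, 1997.

## A Proof of Lemma 1

Subtracting $\min L$ from $L$ does not increase $S_m$. For existence we may therefore restrict to $0\le L\le\kappa\sqrt d$. Both strategy sets are then convex and compact in the uniform norm. Each objective is jointly continuous and convex in its player's variable. The best-response correspondence thus has a closed graph and nonempty convex values, so it has a fixed point by [26].

Since $s_+=s+(-s)_+$,
$$S_m(L,q^*)=\text{const}-\langle L,q^*-(1+1/\lambda)P_m\rangle+H(L),$$
where
$$H(L)=\iint\big(L(z)-L(x)-\Delta(x,z)\big)_+\,dP_m(x)\,q^*(z)\,dz.$$
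The integrand is at most $\|L\|_\infty$ and vanishes when $\Delta\ge\|L\|_\infty$. So $0\le H(L)\le C\|L\|_\infty^{d+1}$, and $H(L)=0$ if $L$ is $1$-Lipschitz. The two equilibrium conditions and $L^*\ge0$ give
$$\langle\kappa w,q^*-(1+1/\lambda)P_m\rangle-H(\kappa w)\le\langle L^*,q^*-P_m\rangle\le\langle L^*,q'-P_m\rangle\le\kappa W_1(q',P_m).\qquad\blacksquare$$

## B Proofs of Lemmas 3–7

**Proof of Lemma 3.** Part (a) follows by varying $u$ by constants, by completing the square, and by uniqueness. For (b), the hypotheses give
$$J_\nu(u\wedge u')+J_{\nu'}(u\vee u')-J_\nu(u)-J_{\nu'}(u')=\langle(u-u')_+,\nu'-\nu\rangle\ge0.$$
So $u\wedge u'$ maximizes $J_\nu$ and equals $u$. Part (c) follows from (a) and the first-order optimality condition for $J_\nu$. ∎

**Proof of Lemma 4.** In polar coordinates on $C_x$ we have $\nabla u=e$ almost everywhere. Thus $|e+\nabla V|\le1$, which gives $|\nabla V|\le2$ and $|\nabla V|^2\le-2\partial_rV$. In particular $V\le V(x)$ on $C_x$. By Fubini's theorem and $\varrho^d-r^d\ge(\varrho-r)r^{d-1}$,
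$$\int_{C_x}(V(x)-V(z))\,dz=\int\!\!\int_0^{\varrho_x}(-\partial_rV)\frac{\varrho_x^d-r^d}d\,dr\,de\ge\frac1{2d}\int_{C_x}|\nabla V|^2(\varrho_x-r)\,dz.$$
Put $G=\langle V,\Pi/m-q\rangle=\int(V(\tau z)-V(z))q(z)\,dz$. Then
$$\sum_x\int_{C_x}|\nabla V|^2(\varrho_x-r)\,dz\le CG.$$

On the part of $C_x$ where $r\le(1-h)\varrho_x$, the integral of $1/(\varrho_x-r)$ is at most $C\Lambda/(mh)$, by (4). The rest of the cell has volume at most $Ch/m$. Cauchy–Schwarz over the $nm$ cells gives
$$\|\nabla V\|_1\le C\sqrt{G\Lambda n/h}+Chn.$$
Multiply by $B$, subtract $G$, and maximize over $G\ge0$. Since $Bh\le B^2/h$, this proves (6).

For (7), let $\varphi$ be $1$-Lipschitz and $V=\varphi-u$. Then
$$\langle V,q'-P_m\rangle\le B\|\nabla V\|_1+\langle V,q-P_m\rangle.$$
Apply (6) with $n=1$ and take the supremum over $\varphi$. ∎

**Proof of Lemma 5.** Let $v=u-u'$ and $k\ge\|f\|_\infty/\mu$. Put $V=(v-k)_+$ and $n_k=\#\{x\in\Pi:v(x)>k\}/m$.

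By (5), $\langle V,q-\Pi/m\rangle\ge0$, and $V$ vanishes outside $n_km$ cells of $u'$. The function $u'+V=\max(u',u-k)$ is $1$-Lipschitz. Testing the equation with $V$ and using (6) gives
$$\begin{aligned}0&\le\langle V,q-q'\rangle+\langle V,q'-\Pi/m\rangle\\&\le-\mu\int V^2+B\|\nabla V\|_1+\langle V,q'-\Pi/m\rangle\le-\mu\int V^2+C\Lambda n_kB^2/h.\end{aligned}$$

By (5) again, $V\ge s$ on $n_{k+s}m$ cells of $u$. Hence $\int V^2\ge s^2n_{k+s}/C$. With $s=CB\sqrt{\Lambda/(\mu h)}$ we obtain $n_{k+s}\le n_k/2$. Start at $k=\|f\|_\infty/\mu$. After $C\Lambda$ steps, $n_k<1/m$ and so $n_k=0$. Then $v\le k$ everywhere by (5). Exchanging the pairs bounds $-v$. ∎

**Proof of Lemma 6.** Put $A=\max(h,\|u\|_\infty)$, $r_1=|z-x|$, $r_2=|z-y|$ and $D=|x-y|$. We have $r_1\le2A$ and $r_2\le2A+D/2$. Hence $D\le8A$ and $r_2\le6A$, and only $\tilde O(1)$ points $y$ can occur.

Fix one of them. Since $0\le u(y)-u(x)+r_2-r_1\le tD$, the difference $r_2-r_1$ lies in a fixed interval of length $tD$. Let $r_\perp\le2A$ be the distance from $z$ to the line through $x$ and $y$. In a half-plane bounded by this line, the map $z\mapsto(r_1,r_2)$ is injective. Its Jacobian is the sine of the angle $xzy$, which equals $Dr_\perp/(r_1r_2)$. After integrating over rotations about the line, the volume element is therefore a constant times
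$$r_\perp^{d-3}\,r_1r_2\,D^{-1}\,dr_1\,dr_2 .$$
The set of relevant $z$ has volume at most $CtA^d\lesssim t/m$. Now sum over $y$. ∎

**Proof of Lemma 7.** Let $\ell_0=\Lambda^N\delta$ with $N$ a large constant, and $\ell=\Lambda^2\ell_0$. Put
$$v=u-u',\quad V=v_+,\quad\chi=e^{-\Delta(\cdot,z_0)/\ell_0},\quad\varphi=\chi V,\quad I=\frac1m\sum_{x\in\Pi}\chi(x)V(x)^2.$$
The maps $\tau$ and $\tau'$ push $q$ and $q'$ to the same measure. Therefore
$$\int\varphi(\tau z)(q'-q)\,dz=\int\big(\varphi(\tau z)-\varphi(\tau'z)\big)q'\,dz. \tag{8}$$
Inside the ball, $q'-q=\mu v$. Outside it, $\chi(\tau z)\le2e^{-\Lambda^2}$ and $|q'-q-\mu v|\le C$. By (5), the left side of (8) is at least $\mu I/C-e^{-\Lambda^2/2}$.

On the right, write $x=\tau z$ and $y=\tau'z$. Then $|x-y|\lesssim h$ and $v(y)\ge v(x)$. If $\varphi(x)>\varphi(y)$, then $y\neq x$, $v(x)>0$, and
$$u(y)+|z-y|-u(z)=v(y)-v(z)\le V(y)-V(x)\le V(x)\Big(\frac{\chi(x)}{\chi(y)}-1\Big)\le\frac{2V(x)}{\ell_0}|x-y|.$$
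So $z\in N_x(2V(x)/\ell_0)$. Moreover,
$$\varphi(x)-\varphi(y)\le(\chi(x)-\chi(y))V(x)\lesssim\chi(x)V(x)h/\ell_0.$$
By Lemma 6, the right side of (8) is at most $\Lambda^ChI/\ell_0^2=\Lambda^{C-2N}\mu I$, with $C$ independent of $N$.

For large $N$ we conclude that $\mu I\le Ce^{-\Lambda^2/2}$. Since $\mu\ge1$ and $\chi(\tau'z_0)\ge1/2$, it follows that $v(z_0)\le V(\tau'z_0)\le h^2$. Exchange the pairs to finish. ∎

## C Proof of Lemma 2

We first treat a constant density.

**Lemma 8.** *Let $c\in[a/2,2M]$, $\delta\le R\le h^{2/3}$ and $\mu=h/R^2$. Let $\Pi$ be a Poisson process of intensity $cm$. W.h.p., the function $u=U_\mu(c-\Pi/m)$ satisfies $\|u\|_\infty\lesssim h$ and $u=\operatorname{div}F+f$, where*
$$\|f\|_\infty\lesssim h(R/h)^{2-d/2},\qquad\|F\|_\infty\lesssim h^2+h^2(R/h)^{3-d/2}.$$
*The constants are uniform in $c$ and $R$.*

**Proof.** *Step 1: local averages.* Let $\eta_\rho$ be the uniform density on $[-\rho/2,\rho/2]^d$. We claim that for any $h\Lambda\le\rho\le1/2$ and $1\le\mu\le m$, w.h.p.
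$$\mu\,\|U_\mu(c-\Pi/m)*\eta_\rho\|_\infty\le2\Lambda(h/\rho)^{d/2}. \tag{9}$$

Fix $z$ and put $Y(\Pi)=-\mu\,(U_\mu(c-\Pi/m)*\eta_\rho)(z)$. By Lemma 3, adding a point lowers $\mu U_\mu$ pointwise and lowers its integral by exactly $1/m$. So it increases $Y$ by an amount in $[0,b]$, where $b=(h/\rho)^d$. In particular, $Y$ has all exponential moments. By translation invariance and Lemma 3(a), the mean of this same function $Y$ under a Poisson process of intensity $c'm$ is $c'-c$.

We use the following case of Preston's comparison theorem [27]. Suppose a point process has a positive density with respect to a Poisson process of intensity $\iota$, and adding any point multiplies this density by a factor in $[b_1,b_2]$. Then the process lies stochastically between the Poisson processes of intensities $b_1\iota$ and $b_2\iota$.

Apply this to the density $e^{\alpha Y}/\mathbb Ee^{\alpha Y}$. Since $Y$ is increasing, its mean under this law, which is $\frac d{d\alpha}\log\mathbb Ee^{\alpha Y}$, lies between $0$ and $c(e^{\alpha b}-1)$. Thus $\log\mathbb Ee^{\alpha Y}\le cb\alpha^2$ for $|\alpha|b\le1$. The values $\alpha=\pm\Lambda/(2c\sqrt b)$ are admissible because $b\le\Lambda^{-4}$. They give
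$$\mathbb P(|Y|>\Lambda\sqrt b)\le2e^{-\Lambda^2/(4c)}.$$
A union bound over an $m^{-2}$-net of points $z$, with the Lipschitz property, proves (9).

*Step 2: induction on scales.* Let $R_j=2^{j-J}R$ for $0\le j\le J$, where $h\Lambda^4\le R_0<2h\Lambda^4$. Then $J\le C\Lambda$. Put
$$\mu_j=h/R_j^2,\quad\rho_j=R_j/\Lambda^3,\quad u_j=U_{\mu_j}(c-\Pi/m),\quad f_j=u_j*\eta_{\rho_j}.$$
W.h.p., (9) holds at every scale, so
$$\|f_j\|_\infty\lesssim h(R_j/h)^{2-d/2}\le h.$$
Also $\mu_j\|u_j\|_\infty\le C\mu_j\rho_j+2/\Lambda=o(1)$. Thus $u_j$ and $q_j=c-\mu_ju_j$ form a pair for $\Pi$, and $\|u_0\|_\infty\le1/\mu_0\lesssim h$.

Let $g$ be bounded and let $\zeta$ be a probability measure supported in a ball of radius $r$ about $0$. Then $g-g*\zeta$ is the divergence of a field bounded by $r\|g\|_\infty$. This follows by averaging the identity
$$g(z)-g(z-y)=\operatorname{div}\int_0^1y\,g(z-sy)\,ds.$$
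In particular $u_0-f_0=\operatorname{div}F_0$, where $\|F_0\|_\infty\le B_0$ and $h^2\le B_0\lesssim h^2$.

Suppose that $u_j-f_j=\operatorname{div}F_j$ with $\|F_j\|_\infty\le B_j$ and $B_j\ge h^2$. The difference $v_j=u_{j+1}-u_j$ satisfies
$$q_{j+1}-q_j+\mu_{j+1}v_j=3\mu_{j+1}u_j.$$
Since $\mu_{j+1}\ge1$, Lemma 5 applies and gives
$$\|v_j\|_\infty\le3\|f_j\|_\infty+C\Lambda^2B_j/R_j. \tag{10}$$
We have $\eta_{\rho_{j+1}}=\eta_{\rho_j}*\zeta_j$, where $\zeta_j$ is uniform on $\{\pm\rho_j/2\}^d$. Therefore
$$u_{j+1}-f_{j+1}=(u_j-f_j)+(f_j-f_j*\zeta_j)+(v_j-v_j*\eta_{\rho_{j+1}}).$$
By (10), this is the divergence of a field bounded by
$$B_{j+1}=(1+C/\Lambda)B_j+C\rho_j\|f_j\|_\infty.$$
As $(1+C/\Lambda)^J$ is bounded, we obtain for all $j$
$$B_j\lesssim h^2+h^2(R_j/h)^{3-d/2}\lesssim hR_j,$$
where the last step uses $d\ge4$. Now (10) gives $\|v_j\|_\infty\lesssim h$. Summing over $j$ gives $\|u_J\|_\infty\lesssim h$. Take $F=F_J$ and $f=f_J$. ∎

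**A coupling.** Take a Poisson process of intensity $m$ on $\mathbb T\times[0,\infty)$. For a function $g$, let $\Pi_g$ consist of the first coordinates of its points $(x,s)$ with $s\le g(x)$. The first coordinates of the $m$ points with the smallest values of $s/p(x)$ form an independent sample from $p$. We take this as our sample. Since $mh^2\ge\sqrt m$, Poisson tail bounds give w.h.p.
$$\Pi_{(1-h)p}\le mP_m\le\Pi_{(1+h)p}. \tag{11}$$
For a constant $c$, write $u^c=U_\mu(c-\Pi_c/m)$.

**Proof of Lemma 2.** By (1) and Lemma 8 with $R=\delta$, each $u^c$ satisfies (3) w.h.p. Let $A$ be the deterministic bound that the lemma gives for $\|u^c\|_\infty$, with $h\le A\lesssim h$. Note that $\mu A=o(1)$. Let $\ell$ be the radius of Lemma 7 for pairs with potentials bounded by $6A$.

Cover $\mathbb T$ by balls $\mathbb B(z_0,\ell)$ with centres on a grid. For each centre put $c_\pm=p(z_0)\pm C_1\ell$, and let $\beta=2C_1\ell/\mu$. Then $h^2\le\beta\lesssim\delta^3/h\le h$. If $C_1$ is large, (11) gives
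$$c_+-\Pi_{c_+}/m-\mu\beta\le p-P_m\le c_--\Pi_{c_-}/m+\mu\beta\quad\text{on }\mathbb B(z_0,3\ell). \tag{12}$$

Define the barrier
$$\bar u=U_\mu\big(c_--\Pi_{c_-}/m+5\mu A\,\mathbf 1_{\mathbb T\setminus\mathbb B(z_0,2\ell)}\big).$$
By Lemma 3, $u^{c_-}\le\bar u\le u^{c_-}+5A$, and all three functions belong to regular pairs for $\Pi_{c_-}$. Compare $\bar u$ with each of the other two by Lemma 7. This gives
$$\bar u\le u^{c_-}+h^2\ \text{ on }\mathbb B(z_0,\ell),\qquad\bar u\ge u^{c_-}+5A-h^2\ge3A\ \text{ outside }\mathbb B(z_0,3\ell).$$

Put $s=(\max u-\beta-3A)_+$. Then $u\le\bar u+\beta+s$ outside $\mathbb B(z_0,3\ell)$. By (12) and Lemma 3(a,b), this inequality holds everywhere. Hence
$$u\le u^{c_-}+h^2+\beta+s\le2A+\beta+s\quad\text{on }\mathbb B(z_0,\ell).$$
The balls cover $\mathbb T$, so $\max u\le2A+\beta+s$. This forces $s=0$.

The same argument with $c_+$, with $-5\mu A$ in the barrier, and with $\min u$ gives a lower bound. Altogether,
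$$u^{c_+}-2\beta\le u\le u^{c_-}+2\beta\quad\text{on }\mathbb B(z_0,\ell).$$
This proves $\|u\|_\infty\lesssim h$. It also proves the second bound in (3) for nonnegative $g$ supported in one ball. For general $g$, apply that bound to $\chi_jg_+$ and $\chi_jg_-$ and sum. Here $(\chi_j)$ is a partition of unity subordinate to the balls, with $\sum_j|\nabla\chi_j|\le C/\ell\le C/\delta$. ∎

## D Proof of Theorem 1

Part (i) is contained in Lemma 1, so we prove (ii).

Fix a smooth even probability kernel $\omega$ supported in the unit ball, and let $\omega_r$ be its rescaling to radius $r\in[\delta,1/2]$. Any $u$ satisfying (3) also satisfies, uniformly in $r$,
$$\|u*\omega_r\|_\infty+r\|\nabla(u*\omega_r)\|_\infty\lesssim\frac{\delta^3}h,\qquad|\langle u-u*\omega_r,g\rangle|\lesssim\frac{\delta^3r}h\|\nabla g\|_1. \tag{13}$$
For the first bound, test (3) with translates of $\omega_r$ and of its derivatives. For the second, test it with $g-g*\omega_r$.

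Let $\mu$ and $u$ be as in Lemma 2, and put $A=\|u\|_\infty$ and $q^0=p-\mu u$. We have $\int u=0$. W.h.p., (3) holds and $(u,q^0)$ is a regular pair for the sample. The rest of the proof is deterministic on this event.

*Step 1: a competing generator.* Put $q'=p-\mu\,u*\omega_r$ with $r=\Lambda^N\delta$. By (13), $\|q'-p\|_\infty\lesssim\delta$. For a large constant $N$, the Lipschitz constant of $q'-p$ is at most $K-K_0$, so $q'\in\mathcal G$. Since $q'-q^0=\mu(u-u*\omega_r)$, we may apply (7) with $B\lesssim\delta^2$. Thus
$$W_1(q',P_m)\le\langle u,q'-P_m\rangle+\tilde O(\delta^4/h). \tag{14}$$

*Step 2: a competing loss.* Take any equilibrium. Put
$$\theta=\frac1{1+1/\lambda}\in[\tfrac12,1],\quad g=\theta q^*-p,\quad E=\int g_+,\quad\sigma=\delta+h^{1/2}\lambda^{-1/4}.$$
Then $h/\lambda\le\sigma^4/h$, $\sigma^2\le4h$, and
$$\|q^*-p\|_1=2\int(q^*-p)_+\le\frac2{1+\lambda}+2E. \tag{15}$$
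It suffices to prove $E\lesssim\sigma$.

The function $\psi=\min(g_+,\sigma)$ is $2K$-Lipschitz. For $0<t\le1/(4K)$ define
$$w(z)=\min_x\{u(x)+t\psi(x)+|z-x|\},$$
where $x$ runs over the lifted sample. Then $w$ is $1$-Lipschitz and $u\le w\le u+t\sigma$. At the sample points $w\le u+t\psi$, so
$$\langle w,P_m\rangle\le\langle u,P_m\rangle+t\int\psi(\tau z)q^0(z)\,dz.$$

Let $x=\tau z$, and let $y$ attain the minimum that defines $w(z)$. If $y=x$, then $w(z)=u(z)+t\psi(x)$. Otherwise
$$u(y)+|z-y|-u(z)\le t(\psi(x)-\psi(y))\le2Kt|x-y|,$$
so $z\in N_x(2Kt)$. By Lemma 6, such $z$ have total volume $\tilde O(t)$, and they satisfy
$$w(z)\ge u(z)+t\psi(y)\ge u(z)+t\psi(x)-\tilde O(th).$$
Since $\theta q^*-q^0=g+\mu u$, these estimates give
$$\langle w+A,q^*-\theta^{-1}P_m\rangle\ge\langle u,q^*-P_m\rangle-\frac{2A}\lambda+\frac t\theta\int\psi(\tau z)(g+\mu u)(z)\,dz-\tilde O(t^2h). \tag{16}$$

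We bound the integral from below. The difference $\psi(\tau z)-\psi(z)$ is $\tilde O(h)$, and it vanishes unless $|g(z)|\le\sigma+\tilde O(h)$. Also $\psi g\ge\sigma(g_+-\sigma)$ pointwise. Hence
$$\int\psi(\tau z)g(z)\,dz\ge\sigma E-\tilde O(\sigma^2).$$
By (3) and (1),
$$\Big|\mu\int\psi(\tau z)u(z)\,dz\Big|\le\mu|\langle u,\psi\rangle|+\tilde O(\mu h^2)\lesssim\delta\sigma+h^3/\delta^2\lesssim\sigma^2 .$$

*Step 3: comparison.* Apply (2) to $w+A$ and $q'$. Its last term is
$$\tilde O\big(h^{d+1}+(t\sigma)^{d+1}\big)=\tilde O(\sigma^4/h+t\sigma^2).$$
Combining (14) and (16), the term $\langle u,P_m\rangle$ cancels and
$$t\sigma E\le\langle u,q'-q^*\rangle+\tilde O(\sigma^4/h+t\sigma^2+t^2h).$$
By (3), (15) and $\delta^3/h\le h$, there is a constant $C_0$, independent of $t$, such that
$$\langle u,q'-q^*\rangle\le\Lambda^{C_0}\frac{\delta^3}hE+\tilde O(\sigma^4/h).$$

Choose $t=\min\{2\Lambda^{C_0}\sigma^2/h,\ 1/(4K)\}$. Since $\sigma\ge\delta$ and $\delta^2/h\le h^{1/3}$, we have $t\sigma\ge2\Lambda^{C_0}\delta^3/h$ for large $m$. So the term containing $E$ on the right can be absorbed on the left. Since $\sigma^2\le4h$, we also have $\sigma^2/h\lesssim t\lesssim\sigma^2/h$. Dividing by $t\sigma$ gives $E\lesssim\sigma$. ∎

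## E Proof of Theorem 2

For $d\ge6$ we have $\delta=h^{3/4}$, so $\delta^4/h=h^2$. Let $\gamma=\Lambda^{-N}$, with $N$ a large constant. The exponents hidden in $\lesssim$ below do not depend on $N$. Choose $\rho\in[\gamma^2\delta/2,\gamma^2\delta]$ such that $1/(2\pi\rho)$ is an integer. The densities
$$p_1(z)=1+K_0\rho\sin(z_1/\rho),\qquad p_2(z)=1-K_0\rho\sin(z_1/\rho)$$
belong to $\mathcal P$. Build their empirical measures $P_m^1,P_m^2$ from one Poisson process, as in (11).

We show that w.h.p. there cannot be equilibrium generators $q_1^*,q_2^*$ for the two samples, with any parameters $\lambda_1,\lambda_2\ge h^{-2}$, such that
$$\|q_i^*-p_i\|_1\le\gamma\rho\qquad(i=1,2). \tag{17}$$
For one of the two indices, such an equilibrium then exists with probability at most $1/2+o(1)$. This proves the theorem.

*Step 1: the two reference losses are close.* Put $\mu=\gamma^2h/\delta^2$, $u_i=U_\mu(p_i-P_m^i)$ and $c_\pm=1\pm2K_0\rho$. By (11) and Lemma 3,
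$$u^{c_+}-\beta\le u_i\le u^{c_-}+\beta,\qquad\beta=4K_0\rho/\mu\le C\delta^3/h.$$
Apply Lemma 8 with $R=\delta/\gamma$. As $d\ge6$, it gives $\|F\|_\infty\lesssim h^2$ and $\|f\|_\infty\lesssim h^2/\delta$. So $u^{c_\pm}$ satisfy (3). Splitting $g$ into its positive and negative parts, we see that $u_1$ and $u_2$ satisfy (3), and hence (13). Moreover $\int u_i=0$, each $(u_i,p_i-\mu u_i)$ is a pair for its sample, and
$$\|u_1-u_2\|_1\le\int(u^{c_-}-u^{c_+})+2\beta\lesssim\delta^3/h. \tag{18}$$

*Step 2: both generators nearly solve one linear problem.* Let $\Phi$ be the set of $K$-Lipschitz functions with values in $[-2K_0\rho,2K_0\rho]$. For $\varphi\in\Phi$ put
$$q'=1+(1-\gamma)\varphi-k,\qquad k=\big((1-\gamma)\varphi+\mu u_i\big)*\omega_\delta.$$
Then $\int q'=1$, and (13) gives $\|k\|_\infty+\delta\|\nabla k\|_\infty\lesssim\gamma^2\delta$. So $q'\in\mathcal G$ if $N$ is large. We also have
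$$q'-(p_i-\mu u_i)=(1-p_i)+(1-\gamma)(\varphi-\varphi*\omega_\delta)+\mu(u_i-u_i*\omega_\delta).$$
The three terms satisfy the hypothesis of (7) with constants $C\rho^2$, $C\rho\delta$ and $\tilde O(\gamma^2\delta^2)$. Thus
$$W_1(q',P_m^i)\le\langle u_i,q'-P_m^i\rangle+\tilde O(\gamma^4h^2).$$
Apply (2) with $w=u_i+\|u_i\|_\infty$ and use $\lambda_i\ge h^{-2}$. By (3), $|\langle u_i,\varphi\rangle|\lesssim h^2$ and $|\langle u_i,k\rangle|\lesssim\gamma^2h^2$. We obtain
$$\langle u_i,q_i^*\rangle\le\langle u_i,q'\rangle+\tilde O(\gamma^4h^2)\le\langle u_i,\varphi\rangle+\tilde O(\gamma h^2)\qquad(\varphi\in\Phi).$$

Now assume (17). Let $\varphi_i\in\Phi$ be $q_i^*-1$ truncated at $\pm2K_0\rho$. The truncation acts on a set of volume at most $\gamma/K_0$. The removed part therefore has gradient of $L^1$ norm at most $C\gamma$, and its own $L^1$ norm is at most $\gamma\rho$. By (3), it contributes $\tilde O(\gamma h^2)$ to $\langle u_i,q_i^*\rangle$.

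By (18), $|\langle u_1-u_2,\varphi\rangle|\lesssim\gamma^2h^2$ on $\Phi$. Write $u=u_1$ and fix $N$ large enough. For both $i$ we then have
$$\langle u,\varphi_i\rangle\le\min_{\varphi\in\Phi}\langle u,\varphi\rangle+o(h^2),\qquad\|\varphi_i-(p_i-1)\|_1\le\gamma\rho. \tag{19}$$

*Step 3: near-minimizers have nearly equal increments.* Fix a small constant $\varepsilon>0$. Let $e_1$ be the first coordinate vector, and put
$$s=\varepsilon^2h,\qquad D_i(x)=\varphi_i(x+se_1)-\varphi_i(x).$$
We claim that
$$\|D_1-D_2\|_1\le(C\varepsilon+o(1))s, \tag{20}$$
with $C$ independent of $\varepsilon$ and $m$.

Up to additive constants, $\Phi$ is the class of $1$-Lipschitz functions for the metric $\hat\Delta=\min(K\Delta,4K_0\rho)$. Since $\int u=0$, Kantorovich duality gives a coupling $\pi$ of $u_+(x)\,dx$ and $u_-(y)\,dy$ with
$$\int\hat\Delta\,d\pi=-\min_\Phi\langle u,\varphi\rangle\lesssim h^2.$$
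The set where $\hat\Delta\ne K\Delta$ has $\pi$-mass $\tilde O(h^2/\rho)=o(h)$. By (19), the nonnegative functions $\hat\Delta(x,y)-\varphi_i(y)+\varphi_i(x)$ have $\pi$-integral $o(h^2)$. They therefore exceed $\varepsilon^3h$ only on a set of mass $o(h)$.

It follows that, outside a set of volume $o(1)$, every $x$ with $u(x)>\varepsilon h$ has a partner $y$ such that
$$u(y)\le0,\qquad\varphi_i(y)-\varphi_i(x)\ge K|x-y|-\varepsilon s\quad(i=1,2).$$
Here we take the lift of $y$ nearest to $x$. Since $u$ is $1$-Lipschitz, $|x-y|\ge\varepsilon h$. For $e=(x-y)/|x-y|$ and $|\xi|=s$, this gives
$$|x+\xi-y|\le|x-y|+e\cdot\xi+\frac{s^2}{2\varepsilon h}.$$
Using $\varphi_i(x+\xi)\ge\varphi_i(y)-K|x+\xi-y|$, we get
$$\varphi_i(x+\xi)-\varphi_i(x)\ge-Ke\cdot\xi-C\varepsilon s\qquad(i=1,2).$$
Add this inequality for $\xi=se_1$ and either index to the one for $\xi=-se_1$ and either index. With $\bar D=\max(D_1,D_2)$, the result is $\min_iD_i(x)\ge\bar D(x-se_1)-C\varepsilon s$. Equivalently,
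$$|D_1(x)-D_2(x)|\le\bar D(x)-\bar D(x-se_1)+C\varepsilon s.$$

Integrate this against $\chi=\min\{1,(u/(\varepsilon h)-1)_+\}$. The function $\chi$ is $1/(\varepsilon h)$-Lipschitz, and $|D_i|\le Ks$. Hence
$$\int\chi(x)\big(\bar D(x)-\bar D(x-se_1)\big)dx=\int\big(\chi(x)-\chi(x+se_1)\big)\bar D(x)\,dx\le K\varepsilon s.$$
The exceptional set contributes $o(s)$. So $\{u>2\varepsilon h\}$ contributes at most $(C\varepsilon+o(1))s$ to $\|D_1-D_2\|_1$. Replacing $(u,\varphi_i)$ by $(-u,-\varphi_i)$ gives the same bound for $\{u<-2\varepsilon h\}$.

Finally, $u$ increases at unit speed along each ray of each cell. The set $\{|u|\le2\varepsilon h\}$ therefore meets each ray in an interval of length at most $4\varepsilon h$. By (4), its total volume is at most $C\varepsilon$. This proves (20).

*Step 4: contradiction.* By (19), $\varphi_1-\varphi_2$ is within $2\gamma\rho$ of $2K_0\rho\sin(z_1/\rho)$ in $L^1$. Its Fourier coefficient at $e^{\mathrm iz_1/\rho}$ thus has modulus at least $(K_0-2\gamma)\rho$. Since $s/\rho\to0$,
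$$\|D_1-D_2\|_1\ge(K_0-2\gamma)\rho\,|e^{\mathrm is/\rho}-1|=(K_0-o(1))s.$$
For small $\varepsilon$ this contradicts (20). Hence (17) is impossible. ∎
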